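# Enumerating the Facets of the Octahedron by Halving Subcubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the enumeration theorem behind the OCTANE heuristic of Balas, Ceria, Dawande, Margot and Pataki. Under their assumption that the coordinates are presorted, the first $k$ extended facets of the $n$-dimensional octahedron met by a half line from an interior point can be listed in $O(kn)$ arithmetic operations, ties included. The original bound is $O(kn\log k)$. The proof replaces reverse search by the classical binary partition scheme, and rests on one averaging identity. The same argument treats the octahedron expanded by canonical inequalities with disjoint supports, once its first facet is given.

## 1 Introduction

A natural way to look for feasible solutions of a 0–1 program is to inspect the 0–1 points near a fractional solution. OCTANE [3] does this by matching the 0–1 points with the facets of an octahedron, and visiting the facets in the order in which a half line crosses their hyperplanes. The ranking problem goes back to Balas [2], and the heuristic was later implemented in SCIP by Berthold [5].

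The main theoretical result of [3] is that the first $k$ facets can be found in $O(kn\log k)$ time (Theorem 3.8 there when no two facets are crossed simultaneously, Corollary 3.13 in general). Its proof first analyzes, by cases and through three rules for comparing fractions, which sign changes improve a facet. It then runs a shortest path algorithm on the facets. To avoid duplicates in the presence of ties, it applies reverse search [1]: it defines a parent function, proves that this gives an arborescence, and verifies a procedure that inverts it.

In this paper we show that these steps can be bypassed. We keep the facets partitioned into subcubes, each containing exactly one facet already listed. An averaging identity shows that the next facet is one sign change away from the listed facet of its subcube. We output it and cut that subcube in half. Duplicates cannot arise, ties need no attention, and the factor $\log k$ disappears.

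The tools have a long history. Splitting a solution set between its best and second best elements is due to Gabow [8] and was developed by Hamacher and Queyranne [9]; see also Eppstein [7, Section 2.3]. Ranking the vertices of a polyhedron through adjacency is due to Murty [12], and Seshan [13] extended it to fractional objectives. Replacing a ratio by a parametric linear inequality is standard [6], as is minimizing one ratio over the cube by a threshold rule (see [10]). The sufficiency of single sign changes for improving a facet was observed in [2]. Our contribution is the short proof obtained by combining these ideas, and the resulting bounds. The main proof uses no result from these papers.

Section 2 fixes the notation and states the theorem. Section 3 proves it, and then recovers the results of [3] on decreasing flips. Section 4 carries the argument over to the expanded octahedron.

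## 2 The enumeration problem

Let $N=\{1,\dots,n\}$ and

$$K^*=\{x\in\mathbb R^n:\ \delta x\le n/2\ \text{ for all }\delta\in\{\pm1\}^n\}.$$

As in [3], each $\delta\in\{\pm1\}^n$ is called a *facet*. For $I\subseteq N$, the facet $\delta\diamond I$ is obtained by *flipping*, that is negating, the components in $I$. We abbreviate $\delta\diamond\{i\}$ to $\delta\diamond i$.

Fix $\bar x\in\operatorname{int}K^*$ and $a\ne0$, and consider the half line $y(\lambda)=\bar x+\lambda a$, $\lambda\ge0$. Put

$$P(\delta)=n/2-\delta\bar x>0,\qquad Q(\delta)=\delta a,\qquad
\Lambda(\delta)=\begin{cases}P(\delta)/Q(\delta)&\text{if }Q(\delta)>0,\\ +\infty&\text{otherwise.}\end{cases}$$

A facet is *reachable* if $\Lambda(\delta)$ is finite, in which case the half line meets its hyperplane at $\lambda=\Lambda(\delta)$. Since $\delta y(\lambda)-n/2=\lambda Q(\delta)-P(\delta)$, every facet and every real $\lambda\ge0$ satisfy

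$$\Lambda(\delta)\le\lambda\iff\delta y(\lambda)\ge n/2,\qquad\quad \Lambda(\delta)<\lambda\iff\delta y(\lambda)>n/2. \tag{2.1}$$

Arithmetic operations and comparisons have unit cost. A flip of component $i$ adds $2\delta_i\bar x_i$ to $P$ and subtracts $2\delta_ia_i$ from $Q$, so these quantities can be updated in constant time.

Let $v(i)=-\bar x_i/a_i$. When $a_i=0$, read this as $+\infty$ if $\bar x_i<0$ and as $-\infty$ otherwise. We use the following part of the standing assumption (3.14) of [3]:

$$a\ge0,\qquad v(1)\ge\dots\ge v(n). \tag{2.2}$$

Any instance can be brought to this form in $O(n\log n)$ time by reflecting and sorting coordinates.

**Theorem 2.1** *Assume (2.2), and let $k\ge1$. In $O(kn)$ time one can list distinct reachable facets $\delta^1,\dots,\delta^k$ such that*

$$\Lambda(\delta^1)\le\dots\le\Lambda(\delta^k)\le\Lambda(\delta)\quad\text{for every unlisted facet }\delta.$$

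*If fewer than $k$ facets are reachable, all of them are listed, in nondecreasing order of $\Lambda$.*

Note that $kn$ is also the number of entries needed to write out $k$ facets.

## 3 Enumerating the facets

### 3.1 Two lemmas

**Lemma 3.1** *Let $\delta$ be a facet, and let $I\subseteq N$ be the disjoint union of $I_1,\dots,I_m$, where $m\ge1$. Then*

$$\min_j\Lambda(\delta\diamond I_j)\ \le\ \max\{\Lambda(\delta),\Lambda(\delta\diamond I)\}.$$

*The inequality is strict if $\Lambda(\delta\diamond I)<\Lambda(\delta)<+\infty$.*

**Proof** Let $\lambda$ be the maximum on the right, which we may assume finite. Comparing components gives

$$\sum_{j=1}^m(\delta\diamond I_j)=(m-1)\,\delta+(\delta\diamond I).$$

Take the inner product with $y(\lambda)$. By (2.1) the right side is at least $mn/2$. Hence $(\delta\diamond I_j)\,y(\lambda)\ge n/2$ for some $j$, that is, $\Lambda(\delta\diamond I_j)\le\lambda$. If $\Lambda(\delta\diamond I)<\lambda$, these three inequalities are strict. □

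**Lemma 3.2** *Under (2.2), a facet minimizing $\Lambda$ can be found in $O(n)$ time.*

**Proof** Let $\lambda=\min_\delta\Lambda(\delta)$, which is finite because $a\ne0$. For $j=0,\dots,n$, let $\sigma^j$ have its first $j$ components equal to $-1$ and the others equal to $+1$. We have $y_i(\lambda)<0$ exactly when $v(i)>\lambda$, so some $\sigma^j$ has its minus signs exactly at the negative components of $y(\lambda)$. This $\sigma^j$ maximizes $\delta y(\lambda)$ over all facets, and so $\Lambda(\sigma^j)\le\lambda$ by (2.1). It therefore suffices to take the best of $\sigma^0,\dots,\sigma^n$. Consecutive ones differ by one flip, so this takes $O(n)$ time. □

### 3.2 The algorithm

To a facet $\delta$ and a set $F\subseteq N$ of free components we attach a *subcube* and a *key*:

$$C(\delta,F)=\{\delta\diamond I: I\subseteq F\},\qquad \operatorname{key}(\delta,F)=\min_{i\in F}\Lambda(\delta\diamond i).$$

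The key is $+\infty$ when $F$ is empty.

> **Algorithm Halve**
> Output a facet $\delta^1$ minimizing $\Lambda$. Set $\mathcal L=\{(\delta^1,N)\}$.
> **while** (fewer than $k$ facets have been output and some key in $\mathcal L$ is finite)
> &emsp;Select $(\delta,F)\in\mathcal L$ of minimum key, and $i\in F$ attaining that key.
> &emsp;Output $\delta\diamond i$.
> &emsp;Replace $(\delta,F)$ by $(\delta,F\setminus\{i\})$ and $(\delta\diamond i,F\setminus\{i\})$.
> **end while**

**Proof of Theorem 2.1** We show that the following statements, which are true initially, are preserved by each iteration.

(a) The subcubes $C(\delta,F)$, $(\delta,F)\in\mathcal L$, partition $\{\pm1\}^n$, and $\delta$ is the one and only listed facet in $C(\delta,F)$.

(b) $\Lambda(\delta)\le\Lambda(\delta')$ whenever $\delta$ is listed and $\delta'$ is not.

Let $\delta'$ be any unlisted facet. By (a), $\delta'=\delta\diamond I$ for some $(\delta,F)\in\mathcal L$ and some nonempty $I\subseteq F$. Lemma 3.1, applied to the singletons of $I$, together with (b) gives

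$$\operatorname{key}(\delta,F)\le\max\{\Lambda(\delta),\Lambda(\delta')\}=\Lambda(\delta').$$

On the other hand, every facet appearing in the definition of a key is unlisted, by (a). Hence the minimum key equals the minimum of $\Lambda$ over the unlisted facets.

Thus the algorithm stops early only when no reachable facet remains. Otherwise it outputs a best unlisted facet, which preserves (b). The two new subcubes are the halves of $C(\delta,F)$ determined by the sign of component $i$, which preserves (a). This proves correctness.

The facet $\delta^1$ costs $O(n)$ by Lemma 3.2. Keep pointers to the pairs of $\mathcal L$ in a binary heap ordered by key. By (a) there are at most $2^n$ of them, so a heap operation costs $O(n)$. An iteration performs three heap operations, and builds two pairs and their keys in $O(n)$ time. The total is $O(kn)$. □

**Example 3.3** Take the instance $\bar x=(-0.33,-0.36,-0.45)$, $a=(0.1,0.6,0.9)$ from [3]. The first facet is $(-++)$. Flipping component 1 gives $(+++)$, with $\Lambda=1.65$. Now $\mathcal L$ consists of these two facets, each with $F=\{2,3\}$, and their keys are $6.3$ and $4.8$ respectively. The next two iterations output $(+-+)$ and then $(--+)$, after which all keys are infinite. □

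Each facet after the first is a best unlisted facet, and is one flip away from an earlier one. The output is therefore a valid scanning order for Algorithm Enumerate of [3], and we obtain the bounds of Theorem 3.8 and Corollary 3.13 there. Theorem 3.11 and Lemma 3.12 of [3] concern the parent function of the reverse search, for which we have no use.

### 3.3 Decreasing flips

The structural results of [3] (Theorems 3.3 and 3.5 and Corollary 3.6) were not needed above, but they follow at once. For a reachable facet $\delta$, call $I$ a *decreasing flip* if $\Lambda(\delta\diamond I)<\Lambda(\delta)$, and write

$$p(\delta,I)=-\sum_{i\in I}\delta_i\bar x_i,\qquad q(\delta,I)=\sum_{i\in I}\delta_ia_i.$$

**Corollary 3.4** *Let $\delta$ be a reachable facet.*

*(1) $I$ is a decreasing flip if and only if $\Lambda(\delta)\,q(\delta,I)<p(\delta,I)$.*

*(2) If $I$ and $J$ are disjoint and $I\cup J$ is a decreasing flip, then so is $I$ or $J$.*

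*(3) $\delta$ minimizes $\Lambda$ if and only if it has no decreasing flip of size one.*

**Proof** For $\lambda=\Lambda(\delta)$ we have $(\delta\diamond I)\,y(\lambda)=n/2+2\big(p(\delta,I)-\lambda q(\delta,I)\big)$, so (1) follows from (2.1). Part (2) is the strict form of Lemma 3.1 with $m=2$. For (3), if a better facet $\delta\diamond I$ exists, apply the strict form to the singletons of $I$. The converse is trivial. □

The three cases in Theorem 3.3 of [3] are (1) written out according to the sign of $q(\delta,I)$.

## 4 Facets of the expanded octahedron

Following [3, 4], we now retain only the facets satisfying a system of *canonical inequalities*

$$l^h\le s^h\delta\le u^h\qquad(h=1,\dots,t),$$

where the vectors $s^h\in\{0,\pm1\}^n$ are nonzero and have disjoint supports. We call these facets *admissible*. They define the expanded octahedron.

A *move* at an admissible facet $\delta$ is either

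- a singleton $\{i\}$ such that $\delta\diamond i$ is admissible, or
- a pair $\{i,j\}$ with $s^h_i\delta_i=+1$ and $s^h_j\delta_j=-1$ for some $h$.

A move of the second kind changes none of the values $s^h\delta$, so every move leads to an admissible facet.

**Lemma 4.1** *Let $\delta$ and $\delta\diamond I$ be admissible. For each $h$, match as many indices $i\in I$ with $s_i^h\delta_i=+1$ as possible to distinct indices $j\in I$ with $s_j^h\delta_j=-1$, in any way. Then the matched pairs and the remaining singletons partition $I$ into moves at $\delta$.*

**Proof** Only the singletons need checking. An index outside all supports affects no inequality. The unmatched indices in the support of $s^h$ all change $s^h\delta$ in the same direction, and their total effect is $s^h(\delta\diamond I)-s^h\delta$. Flipping just one of them therefore gives a value between $s^h\delta$ and $s^h(\delta\diamond I)$, and leaves the other inequalities unaffected. □

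**Theorem 4.2** *Let $\delta$ and $\delta\diamond I$ be admissible, with $\Lambda(\delta\diamond I)<\Lambda(\delta)<+\infty$. Every partition of $I$ as in Lemma 4.1 contains a move that is a decreasing flip.*

**Proof** Apply the strict form of Lemma 3.1 to the partition. □

Taking $t=1$, and taking for $\delta\diamond I$ a best admissible facet, gives Theorem 4.3 of [3].

**Theorem 4.3** *Suppose that a reachable admissible facet $\delta^1$, minimizing $\Lambda$ among the admissible facets, is given. Then the first $k$ reachable admissible facets (all of them, if there are fewer) can be listed in order in $O(kn^2)$ time, ties included.*

**Proof** Run Algorithm Halve from $\delta^1$, with $\operatorname{key}(\delta,F)$ now the minimum of $\Lambda(\delta\diamond J)$ over the moves $J\subseteq F$ at $\delta$. If $J$ attains the selected key, output $\delta\diamond J$, choose any $i\in J$, and replace $(\delta,F)$ by $(\delta,F\setminus\{i\})$ and $(\delta\diamond J,F\setminus\{i\})$. These are again the two halves of $C(\delta,F)$.

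The proof of Theorem 2.1 now applies with $\delta'$ restricted to admissible facets, and with the partition of Lemma 4.1 in place of the singletons. After $P(\delta)$, $Q(\delta)$ and the values $s^h\delta$ have been computed in $O(n)$ time, each of the $O(n^2)$ candidate moves is tested and evaluated in constant time. □

**Remark 4.4** The bound drops to $O(kn)$ if we use Megiddo's theorem [11] that a linear program with a fixed number of variables is solvable in time linear in the number of constraints. Fix $(\delta,F)$ and $h$. Let $A$ and $B$ be the sets of $i\in F$ with $s_i^h\delta_i=+1$ and $-1$ respectively, and suppose both are nonempty. Maximize $\lambda\ge0$ over $(\lambda,\alpha,\beta)$ subject to

$$\delta y(\lambda)-2\alpha-2\beta\le n/2,\qquad \alpha\le\delta_iy_i(\lambda)\ \ (i\in A),\qquad \beta\le\delta_jy_j(\lambda)\ \ (j\in B).$$

By (2.1), the feasible values of $\lambda$ are those not exceeding $\min_{i\in A,\,j\in B}\Lambda(\delta\diamond\{i,j\})$. If the program is unbounded, no such pair gives a reachable facet. Otherwise, a best pair is found by minimizing $\delta_iy_i(\lambda)$ over $A$ and over $B$ at the optimal $\lambda$. The supports are disjoint, so all $t$ programs together cost $O(n)$. □

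## 5 Conclusions

- The enumeration theorem of [3] follows from one averaging identity and the repeated halving of subcubes. For presorted data the running time is $O(kn)$.
- The same identity yields the results of [3] on the existence of decreasing single and double flips.
- For canonical inequalities with disjoint supports, and with the first facet given, the same algorithm and proof apply to the expanded octahedron.

## References

[1] Avis, D. and Fukuda, K. "A Pivoting Algorithm for Convex Hulls and Vertex Enumeration of Arrangements and Polyhedra." *Discrete & Computational Geometry, 8,* 1992, 295–313.

[2] Balas, E. "Ranking the Facets of the Octahedron." *Discrete Mathematics, 2,* 1972, 1–15.

[3] Balas, E., Ceria, S., Dawande, M., Margot, F. and Pataki, G. "OCTANE: A New Heuristic for Pure 0–1 Programs." *Operations Research, 49,* 2001, 207–225. Statement numbers refer to the manuscript of May 1999.

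[4] Balas, E. and Zoltners, A. "Intersection Cuts from Outer Polars of Truncated Cubes." *Naval Research Logistics Quarterly, 22,* 1975.

[5] Berthold, T. *Primal Heuristics for Mixed Integer Programs.* Diploma thesis, Technische Universität Berlin, 2006.

[6] Dinkelbach, W. "On Nonlinear Fractional Programming." *Management Science, 13,* 1967, 492–498.

[7] Eppstein, D. "$k$-Best Enumeration." arXiv:1412.5075, 2014.

[8] Gabow, H.N. "Two Algorithms for Generating Weighted Spanning Trees in Order." *SIAM Journal on Computing, 6,* 1977, 139–150.

[9] Hamacher, H.W. and Queyranne, M. "$K$ Best Solutions to Combinatorial Optimization Problems." *Annals of Operations Research, 4,* 1985, 123–143.

[10] Hansen, P., Poggi de Aragão, M.V. and Ribeiro, C.C. "Hyperbolic 0–1 Programming and Query Optimization in Information Retrieval." *Mathematical Programming, 52,* 1991, 255–263.

[11] Megiddo, N. "Linear Programming in Linear Time When the Dimension Is Fixed." *Journal of the ACM, 31,* 1984, 114–127.

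[12] Murty, K.G. "Solving the Fixed Charge Problem by Ranking the Extreme Points." *Operations Research, 16,* 1968, 268–279.

[13] Seshan, C.R. "An Algorithm for Ranking the Extreme Points for a Linear Fractional Objective Function." *Journal of the Indian Institute of Science, 62(B),* 1980, 119–121.
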